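# A Short Proof of the Minimax Rates for Covariance Operators on a Lattice Graph

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cai and Yuan determined the optimal rates, under the operator norm, for estimating polynomially and exponentially decaying covariance operators on a lattice graph. This note gives a short, self-contained proof of their theorem. The lower bound comes from one second moment calculation, for a spike with random location and random signs. The upper bound comes from one moment of the sample covariance. Neither bound depends on the shape of the lattice or the form of the decay, so there is no division into regimes. No packing or covering numbers, information inequalities or large deviation theorems are used. The same moment bound also yields an adaptive estimator.

**Keywords:** Adaptive estimation, blockwise banding, covariance operator, lattice graph, minimax rate, operator norm, second moment method.

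**AMS Subject Classification:** Primary 62H12; secondary 62C20.

## 1 Introduction

The pixels of an image and the voxels of a brain scan are indexed by a lattice, and distant sites tend to be weakly correlated. Cai and Yuan (2016) quantified how much this structure helps in estimating the covariance. Our purpose is to obtain their answer by a more direct argument.

Let $\mathcal G_d=\prod_{l=1}^d\{1,\dots,q_l\}$, where $q_1\le\dots\le q_d$. Put $p=q_1\cdots q_d$ and $q_0=1$, and let $D$ be the $\ell_1$ distance. The data are $n\ge2$ independent copies $X_1,\dots,X_n$ of a random vector $X\in\mathbb R^{\mathcal G_d}$ with unknown mean and covariance operator $\Sigma=(\sigma(s,t))$. Given $M_0,\rho>0$ and a non-increasing sequence $a_k\downarrow0$, let $\mathcal P$ be the set of distributions satisfying

$$
\Sigma\succ0,\qquad \|\Sigma\|\le M_0,\qquad \sum_{s:\,D(s,t)\ge k}|\sigma(s,t)|\le a_k\quad(k\ge1,\ t\in\mathcal G_d)\tag{1}
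$$

and

$$
\mathbb P\{|\langle u,X-\mathbb EX\rangle|>x\}\le e^{-\rho x^2/2}\qquad(x>0,\ \|u\|=1).\tag{2}
$$

Here $\|\cdot\|$ denotes the Euclidean norm of a vector or the corresponding operator norm. The minimax risk is

$$
R=\inf_{\tilde\Sigma}\sup_{\mathcal P}\mathbb E\|\tilde\Sigma-\Sigma\|^2 .
$$

Write $x\wedge y=\min\{x,y\}$, and write $x\asymp y$ if $x/y$ lies between two positive constants that do not depend on $n,q_1,\dots,q_d$.

**Theorem 1** (Cai and Yuan). *Let $M,\alpha,\alpha_0>0$. If $a_k=Mk^{-\alpha}$, then*

$$
R\asymp 1\wedge\left\{\frac{\log p}{n}+\min_{0\le k\le d}\Big(\frac{q_0\cdots q_k}{n}\Big)^{\frac{2\alpha}{2\alpha+d-k}}\right\}.\tag{3}
$$

*If $a_k=M\exp(-\alpha_0k^\alpha)$, then*

$$
R\asymp 1\wedge\left\{\frac{\log p}{n}+\frac1n\prod_{l=1}^d\min\{q_l,(\log n)^{1/\alpha}\}\right\}.\tag{4}
$$

The original statement has no truncation at 1 and tacitly assumes $\log p=O(n)$. In that range the expressions in braces are bounded, so the two statements agree. Outside it the truncation is necessary, because the estimator $0$ has risk at most $M_0^2$.

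Earlier lower bounds treat the terms of the rate separately. For $d=1$, Cai, Zhang and Zhou (2010) combine Assouad's lemma with Le Cam's method. Cai and Yuan (2016) apply Fano's lemma to a diagonal family and to Varshamov–Gilbert packings in three regimes, and then adapt the construction to exponential decay. Al-Ghattas, Chen, Sanz-Alonso and Waniorek (2024) allow general decay on a continuous domain and use three subfamilies. General decay on lattices is also studied by Sun, Chen and Qiu (2026); our comparison does not cover the proofs in their supplement.

We need only one family. If a unit vector $v$ has entries $\pm m^{-1/2}$ on a box of $m$ sites, then the operator norm and the largest absolute row sum of $vv^{\mathsf T}$ both equal 1. A spike $\theta vv^{\mathsf T}$ therefore fits into the class (1) even when $\theta$ is of the order of the banding bias. Drawing the signs at random, and the box from $N$ candidates, hides the spike up to $n\theta^2\asymp m+\log N$. This produces both terms of the rate at once. For the upper bound we keep Cai and Yuan's blockwise banding, but a single moment of order $m+\log p$ replaces their covering argument, large deviation bound, tail integration and three cases.

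The individual devices are known. Second moment calculations for rank-one mixtures, including identity (12) below, appear in Berthet and Rigollet (2013) and Cai and Ma (2013), and Cai, Ma and Wu (2015) use them to bound operator norm risk. The Cauchy–Schwarz step from likelihood ratio to risk follows Brown and Low (1996). Choosing a bandwidth by a first crossing appears in Cai and Yuan's discussion section and in Al-Ghattas et al. (2024). The Gaussian averaging in Lemma 2 is the classical Euclidean comparison of weak and strong moments; see Latała and Nayar (2020) for general norms. The contribution of this note is to combine them into a short proof.

Section 2 proves Theorem 1 from two lemmas. Section 3, which is not needed for that proof, treats adaptation, and Section 4 contains two remarks. The lemmas and the adaptation result are proved in Section 5.

## 2 Optimal Rates of Convergence

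For real $x>0$ and integer $b\ge1$, define

$$
V(x)=\prod_{l=1}^d(q_l\wedge x),\qquad h_b=V(b)+\lceil\log p\rceil,\qquad r=\inf_{b\ge1}\Big(a_b^2+\frac{h_b}{n}\Big).
$$

The function $V$ is non-decreasing, and

$$
V(cx)\le c^dV(x)\qquad(c\ge1).\tag{5}
$$

We show that $R\asymp1\wedge r$ for every sequence $a_k\downarrow 0$, and then evaluate $r$.

### 2.1 Minimax Lower Bound

**Theorem 2.** *There is a constant $c>0$, depending only on $d,\rho,M_0$, such that $R\ge c\,(1\wedge r)$. This remains true if $\mathcal P$ is restricted to its centered Gaussian members.*

Consider $N$ disjoint subsets of $\mathcal G_d$, each with $m$ sites. Draw a random unit vector $v$ as follows: select one subset uniformly, put independent symmetric entries $\pm m^{-1/2}$ on it, and put zeros elsewhere. For $\kappa,\theta>0$, let

$$
\Sigma_0=\kappa I,\qquad \Sigma_v=\kappa(I+\theta vv^{\mathsf T}).
$$

Let $\mathbb P_0$ and $\mathbb P_v$ be the laws of $n$ independent centered Gaussian vectors with these covariances, and let $L$ be the average of $d\mathbb P_v/d\mathbb P_0$ over $v$.

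**Lemma 1.** *If $\theta\le1/2$ and $n\theta^2\le m/4+\log N$, then $\mathbb E_0L^2\le4$.*

*Proof of Theorem 2.* Let $b$ be the least positive integer with $a_b^2\le h_b/n$. It exists because $a_k\to0$, and $r\le2h_b/n$. By minimality and (5),

$$
a_k^2\ge a_{b-1}^2>h_{b-1}/n\ge2^{-d}h_b/n\qquad(1\le k<b).\tag{6}
$$

Take the subsets to be boxes with sides $m_l=q_l\wedge\lceil b/d\rceil$. Each has $m=V(\lceil b/d\rceil)$ sites and diameter at most $d(\lceil b/d\rceil-1)<b$. The lattice contains

$$
N=\prod_{l=1}^d\lfloor q_l/m_l\rfloor\ge \frac{p}{2^dm}
$$

disjoint such boxes. Using (5) again,

$$
h_b\le d^dm+(1+d+\log m+\log N)\le3d^dm+\log N .
$$

Hence Lemma 1 applies with

$$
\theta^2=\frac{1\wedge(h_b/n)}{12\,d^d},\qquad \kappa=\frac12\min\{1,M_0,\rho^{-1}\}.
$$

The resulting Gaussian distributions belong to $\mathcal P$. Their covariances are positive definite with norm at most $M_0\wedge\rho^{-1}$, so (2) follows from the standard normal tail bound $\mathbb P\{|g|>x\}\le e^{-x^2/2}$. The sum in (1) vanishes for $k\ge b$. For $k<b$ it is at most $\theta$, and $\theta\le a_k$ by (6) because $12d^d\ge2^d$.

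Now let $\tilde\Sigma$ have risk at most $\delta^2$ under each of these distributions. In the inequality

$$
\kappa\theta=\|\Sigma_v-\Sigma_0\|\le\|\tilde\Sigma-\Sigma_v\|+\|\tilde\Sigma-\Sigma_0\|,
$$

take the expectation under $\mathbb P_v$ and average over $v$. By Cauchy–Schwarz and Lemma 1,

$$
\kappa\theta\le\delta+\mathbb E_0\big(L\,\|\tilde\Sigma-\Sigma_0\|\big)\le3\delta .
$$

Thus $R\ge\kappa^2\theta^2/9\ge\kappa^2(1\wedge r)/(216\,d^d)$. ∎

### 2.2 Upper Bound

To remove the mean, put $\nu=\lfloor n/2\rfloor$ and

$$
Y_i=\frac{X_{2i}-X_{2i-1}}{\sqrt2},\qquad S=\frac1\nu\sum_{i=1}^\nu Y_iY_i^{\mathsf T}.
$$

The $Y_i$ are independent and centered, with covariance $\Sigma$.

Partition the lattice into the blocks $B_{\mathbf j}=\{t:\lceil t_l/b\rceil=j_l\text{ for all }l\}$, each with at most $V(b)$ sites. Let $T_bA$ agree with $A$ on $B_{\mathbf j}\times B_{\mathbf j'}$ when $\|\mathbf j-\mathbf j'\|_\infty\le1$, and vanish elsewhere. The blockwise banding estimator is $\hat\Sigma_b=T_bS$.

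**Theorem 3.** *Let $K=1000\cdot3^d/\rho$. If $h_b<n$, then*

$$
\sup_{\mathcal P}\mathbb E\|\hat\Sigma_b-\Sigma\|^2\le2a_b^2+2K^2h_b/n .
$$

*Consequently $R\le C(1\wedge r)$, where $C$ depends only on $d,\rho,M_0$.*

**Lemma 2.** *Assume (2). Let $h\le n$ be a positive integer, and let $B,B'\subseteq\mathcal G_d$ have at most $h$ sites each. Then*

$$
\big(\mathbb E\|(S-\Sigma)_{B\times B'}\|^{2h}\big)^{1/(2h)}\le\frac{600}{\rho}\sqrt{\frac hn}.
$$

*Proof of Theorem 3.* The operator $\Sigma-T_b\Sigma$ is symmetric, and its entries vanish unless $D(s,t)>b$. Bounding its norm by its largest absolute row sum gives

$$
\|\Sigma-T_b\Sigma\|\le a_b.\tag{7}
$$

For any $A$, group the blocks of $T_bA$ by the offset $\mathbf z=\mathbf j'-\mathbf j$. Blocks with the same offset occupy disjoint rows and disjoint columns, so

$$
\|T_bA\|\le\sum_{\mathbf z\in\{-1,0,1\}^d}\max_{\mathbf j}\|A_{B_{\mathbf j}\times B_{\mathbf j+\mathbf z}}\|.\tag{8}
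$$

Take $A=S-\Sigma$ and $h=h_b$. Bound the $2h$-th power of each maximum by the sum of the $2h$-th powers of its terms, of which there are at most $p\le e^h$. Lemma 2 and Minkowski's inequality give

$$
\big(\mathbb E\|T_b(S-\Sigma)\|^{2h}\big)^{1/(2h)}\le3^d\sqrt e\,\frac{600}{\rho}\sqrt{\frac hn}\le K\sqrt{\frac hn}.\tag{9}
$$

Since $2h\ge2$, (7) and (9) prove the first assertion. The estimator $0$ shows that $R\le M_0^2$. This covers both the truncation at 1 and the values of $b$ with $h_b\ge n$. ∎

### 2.3 Evaluation of the Rates

Let $r_0=\inf_{b\ge1}\{a_b^2+V(b)/n\}$. Since $r_0\ge1/n$, the ceiling in $h_b$ is harmless, and Theorems 2 and 3 give

$$
R\asymp1\wedge\Big(\frac{\log p}{n}+r_0\Big).\tag{10}
$$

In both classes of Theorem 1, the formula for $a_\beta$ makes sense for all real $\beta>0$ and is decreasing. By monotonicity of $a$ and $V$,

$$
a_\beta^2\wedge\frac{V(\beta)}{n}\ \le\ r_0\ \le\ a_\beta^2+\frac{V(\lceil\beta\rceil)}{n}\qquad(\beta>0).\tag{11}
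$$

#### 2.3.1 Polynomially decaying covariance operators

Put $\beta_k=\big(n/(q_0\cdots q_k)\big)^{1/(2\alpha+d-k)}$ and $\beta=\max_{0\le k\le d}\beta_k\ge\beta_0\ge1$. The minimum over $k$ in (3) equals $\beta^{-2\alpha}$. Because the $q_l$ are ordered, $V(x)=\min_{0\le k\le d}q_0\cdots q_k\,x^{d-k}$. Therefore

$$
\frac{V(\beta)}n=\beta^{-2\alpha}\min_{0\le k\le d}(\beta/\beta_k)^{2\alpha+d-k}=\beta^{-2\alpha}.
$$

As $a_\beta^2=M^2\beta^{-2\alpha}$ and $\lceil\beta\rceil\le2\beta$, (5) and (11) give $r_0\asymp\beta^{-2\alpha}$. This proves (3).

#### 2.3.2 Exponentially decaying covariance operators

Put $\ell=(\log n)^{1/\alpha}$. If $\beta$ is a fixed positive multiple of $\ell$, then $V(\beta)\asymp V(\lceil\beta\rceil)\asymp V(\ell)$ by (5), since $n\ge2$.

On the left of (11), take $\beta=(4\alpha_0)^{-1/\alpha}\ell$. For some constant $c>0$,

$$
a_\beta^2=M^2n^{-1/2}\ge c\,\ell^d/n\ge c\,V(\ell)/n .
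$$

On the right, take $\beta=(2\alpha_0)^{-1/\alpha}\ell$, so that $a_\beta^2=M^2/n\le M^2V(\lceil\beta\rceil)/n$. Hence $r_0\asymp V(\ell)/n$. This proves (4) and completes the proof of Theorem 1. ∎

## 3 Adaptive Estimation

The bound (9) also allows $b$ to be chosen from the data by the method of Goldenshluger and Lepski (2011). Related rules for banded covariance estimators are studied by Sun, Chen and Qiu (2026) and by Huang, Ing and Tsay (2026).

Fix $\lambda_0\ge eK$, and let $\tau_b=\lambda_0\sqrt{h_b/n}$ and $\mathcal B=\{1\le b\le q_d:h_b<n\}$. Let $\hat b$ be the smallest minimizer over $\mathcal B$ of

$$
J(b)=2\tau_b+\max_{b'\in\mathcal B,\ b'\ge b}\big(\|\hat\Sigma_{b'}-\hat\Sigma_b\|-2\tau_{b'}\big)_+ .
$$

Set $\hat\Sigma=\hat\Sigma_{\hat b}$, or $\hat\Sigma=0$ if $\mathcal B$ is empty. The choice of $\lambda_0$ involves $d$ and $\rho$, but neither $M_0$ nor $\{a_k\}$.

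**Theorem 4.** *For every $M_0$ and every $a_k\downarrow0$,*

$$
\sup_{\mathcal P}\mathbb E\|\hat\Sigma-\Sigma\|^2\le C(1\wedge r),
$$

*where $C$ depends only on $d,\lambda_0,M_0$. In particular, $\hat\Sigma$ attains (3) and (4) simultaneously for all $M_0,M,\alpha_0,\alpha>0$.*

Cai and Yuan obtain adaptation by block thresholding. Theorem 4 recovers their adaptive rates with a different estimator, and makes no assertion about theirs.

## 4 Discussions

Pairing the observations is only a convenience. The average of $S$ over all orderings of the sample is the usual unbiased sample covariance, as in Hoeffding's (1963) representation of a U-statistic. By Jensen's inequality, Lemma 2 holds for that estimator too, and hence so do Theorems 3 and 4.

Formula (10) holds for every non-increasing sequence $a_k\downarrow0$ and every hyperrectangular lattice, with constants depending only on $d,\rho,M_0$. The extension to general decay, which Cai and Yuan outline under regularity conditions, thus requires no such conditions.

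## 5 Proofs

### 5.1 Proof of Theorem 4

If $\mathcal B$ is empty, then $r\ge1$ and the risk is at most $M_0^2$. Otherwise, put

$$
Z_b=\|T_b(S-\Sigma)\|,\qquad Z=\max_{b\in\mathcal B}(Z_b-\tau_b)_+,\qquad\delta_b=\max_{b'\ge b}\|T_{b'}\Sigma-\Sigma\|.
$$

For $b\le b'$ in $\mathcal B$, both $\hat\Sigma_b$ and $\hat\Sigma_{b'}$ lie within $\delta_b+\tau_{b'}+Z$ of $\Sigma$. Hence $J(b)\le2(\delta_b+\tau_b+Z)$. The definition of $J$ also gives $\|\hat\Sigma_b-\hat\Sigma_{b'}\|\le J(b)+J(b')$ for all $b,b'\in\mathcal B$. Therefore, for every $b\in\mathcal B$,

$$
\|\hat\Sigma-\Sigma\|\le2J(b)+\|\hat\Sigma_b-\Sigma\|\le5(\delta_b+\tau_b+Z).
$$

By (9), together with $h_be^{-2h_b}\le e^{-h_b}\le1/p$ and $|\mathcal B|\le p$,

$$
\mathbb EZ^2\le\sum_{b\in\mathcal B}\tau_b^2\,\mathbb E(Z_b/\tau_b)^{2h_b}\le\frac{\lambda_0^2}{n}\sum_{b\in\mathcal B}h_be^{-2h_b}\le\frac{\lambda_0^2}{n}.
$$

So the risk is at most $75(\delta_b^2+2\lambda_0^2h_b/n)$ for each $b\in\mathcal B$. This is bounded by a constant, because $\delta_b\le(3^d+1)M_0$ by (8).

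If $r<1$, the infimum defining $r$ may be restricted to those $b$ with $h_b<n$. For such $b$, the integer $b'=b\wedge q_d$ lies in $\mathcal B$ and has $h_{b'}=h_b$. Also $\delta_{b'}\le a_b$, by (7) and the fact that $\delta_{q_d}=0$. The risk is therefore at most $Cr$. ∎

### 5.2 Proof of Auxiliary Results

#### 5.2.1 Proof of Lemma 1

By rescaling the data, we may take $\kappa=1$. The likelihood ratio of one observation is

$$
f_v(x)=(1+\theta)^{-1/2}\exp\Big(\frac{\theta\langle v,x\rangle^2}{2(1+\theta)}\Big).
$$

Let $w$ be an independent copy of $v$, and put $c=\langle v,w\rangle\in[-1,1]$. Apart from zeros, the eigenvalues of $vv^{\mathsf T}+ww^{\mathsf T}$ are $1\pm c$. A Gaussian integral gives

$$
\mathbb E_0f_v(X_1)f_w(X_1)=\frac1{1+\theta}\det\Big(I-\frac{\theta(vv^{\mathsf T}+ww^{\mathsf T})}{1+\theta}\Big)^{-1/2}=(1-\theta^2c^2)^{-1/2}.\tag{12}
$$

Since $-\log(1-y)\le2y$ for $0\le y\le1/2$,

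$$
\mathbb E_0L^2=\mathbb E(1-\theta^2c^2)^{-n/2}\le\mathbb E\exp(n\theta^2c^2).
$$

If $v$ and $w$ occupy different subsets, then $c=0$. They occupy the same subset with probability $1/N$. In that event $\xi=\sqrt m\,c$ is $m^{-1/2}$ times a sum of $m$ independent signs, and $n\theta^2c^2\le\xi^2/4+\log N$. With $g$ an independent standard normal variable,

$$
\mathbb E_0L^2\le1+\mathbb Ee^{\xi^2/4}=1+\mathbb Ee^{g\xi/\sqrt2}\le1+\mathbb Ee^{g^2/4}=1+\sqrt2,
$$

where the second inequality uses $\cosh x\le e^{x^2/2}$. ∎

#### 5.2.2 Proof of Lemma 2

We first bound a single bilinear form. For a unit vector $u$, integrating (2) gives $\mathbb E\exp(\rho\langle u,X-\mathbb EX\rangle^2/4)\le2$. By independence and $(x-y)^2/2\le x^2+y^2$, it follows that $\mathbb E\exp(\rho\langle u,Y_i\rangle^2/4)\le4$.

Fix unit vectors $u,w$, and put $\eta_i=\frac\rho4\langle u,Y_i\rangle\langle w,Y_i\rangle$. Then $\mathbb Ee^{|\eta_i|}\le4$, by $|xy|\le(x^2+y^2)/2$ and convexity. For $|\lambda|\le1$, the exponential series gives $e^{\lambda\eta}\le1+\lambda\eta+\lambda^2e^{|\eta|}$, so

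$$
\mathbb Ee^{\lambda\eta_i}\le\exp(\lambda\mathbb E\eta_i+4\lambda^2).
$$

Let $W=\sum_{i=1}^\nu(\eta_i-\mathbb E\eta_i)$ and $\lambda=\sqrt{h/n}$. Then $\mathbb E\cosh(\lambda W)\le e^{4\nu\lambda^2}\le e^{2h}$. As $x^{2h}\le(2h)^{2h}\cosh x$, this yields $\mathbb EW^{2h}\le(2e\sqrt{hn})^{2h}$. Since $W=\frac{\rho\nu}4\langle u,(S-\Sigma)w\rangle$ and $\nu\ge n/3$,

$$
\mathbb E\langle u,(S-\Sigma)w\rangle^{2h}\le\varepsilon^{2h},\qquad\varepsilon=\frac{24e}{\rho}\sqrt{\frac hn}.\tag{13}
$$

To pass to the operator norm, let $A=(S-\Sigma)_{B\times B'}$. Let $g\in\mathbb R^B$ and $g'\in\mathbb R^{B'}$ be standard Gaussian vectors, independent of each other and of the data. The $2h$-th moment of a standard normal variable is

$$
\gamma=1\cdot3\cdots(2h-1)\ge h!\ge(h/3)^h .
$$

If $y$ is a leading unit right singular vector of $A$, then $\|Ag'\|\ge\|A\|\,|\langle y,g'\rangle|$. Integrating first over $g$ and then over $g'$,

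$$
\mathbb E\langle g,Ag'\rangle^{2h}=\gamma\,\mathbb E\|Ag'\|^{2h}\ge\gamma^2\,\mathbb E\|A\|^{2h}.
$$

On the other hand, $\mathbb E\|g\|^{2h}=\prod_{j=0}^{h-1}(|B|+2j)\le(3h)^h\le9^h\gamma$, and the same bound holds for $g'$. Integrating first over the data and using (13),

$$
\mathbb E\langle g,Ag'\rangle^{2h}\le\varepsilon^{2h}\,\mathbb E\|g\|^{2h}\,\mathbb E\|g'\|^{2h}\le\gamma^2(9\varepsilon)^{2h}.
$$

Thus $\mathbb E\|A\|^{2h}\le(9\varepsilon)^{2h}$, and $9\cdot24e<600$. ∎

## References

[1] Al-Ghattas, O., Chen, J., Sanz-Alonso, D. and Waniorek, N. (2024). Optimal estimation of structured covariance operators. arXiv:2408.02109.

[2] Berthet, Q. and Rigollet, P. (2013). Optimal detection of sparse principal components in high dimension. *The Annals of Statistics* **41**, 1780–1815.

[3] Brown, L. D. and Low, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *The Annals of Statistics* **24**, 2524–2535.

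[4] Cai, T. T. and Ma, Z. (2013). Optimal hypothesis testing for high dimensional covariance matrices. *Bernoulli* **19**, 2359–2388.

[5] Cai, T. T., Ma, Z. and Wu, Y. (2015). Optimal estimation and rank detection for sparse spiked covariance matrices. *Probability Theory and Related Fields* **161**, 781–815.

[6] Cai, T. T. and Yuan, M. (2016). Minimax and adaptive estimation of covariance operator for random variables observed on a lattice graph. *Journal of the American Statistical Association* **111**, 253–265. (Comments in this note refer to the manuscript dated November 3, 2012.)

[7] Cai, T. T., Zhang, C.-H. and Zhou, H. H. (2010). Optimal rates of convergence for covariance matrix estimation. *The Annals of Statistics* **38**, 2118–2144.

[8] Goldenshluger, A. and Lepski, O. (2011). Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality. *The Annals of Statistics* **39**, 1608–1632.

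[9] Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* **58**, 13–30.

[10] Huang, H.-H., Ing, C.-K. and Tsay, R. S. (2026). Adaptive banding and tapering estimation for high-dimensional covariance matrices under operator norm. arXiv:2612.19313.

[11] Latała, R. and Nayar, P. (2020). Hadamard products and moments of random vectors. *Advances in Mathematics* **375**, 107414.

[12] Sun, H.-X., Chen, S. X. and Qiu, Y. (2026). Localization estimator for high dimensional tensor covariance matrices. arXiv:2601.06989.
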